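# A short proof of the linearization of the empirical likelihood estimator for voluntary samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the linearization formula of Kim and Morikawa (2023) for the empirical likelihood estimator under a nonignorable selection model. The empirical likelihood weights are compared directly with regression weights through an exact identity. The comparison shows that the weights exist and bounds the error in every sample where the regression adjustment is small, without any Lagrange multiplier. The selection probabilities need not be bounded away from zero. The printed formula omits an intercept from its regression. We restore it and show that the correction is necessary.

## 1. Introduction

A voluntary sample is usually reweighted before it is used for inference about a population. Empirical likelihood (EL) provides positive weights that adjust for selection and reproduce known population means. The weights have no closed form, so inference rests on approximating the weighted mean by a regression estimator. Approximations of this kind go back to Deville and Särndal (1992).

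Following Qin, Leung and Shao (2002), Kim and Morikawa (2023) proposed a two-step EL estimator for nonignorable selection. A parametric propensity score (PS) model is fitted first, and the fitted scores then enter a bias calibration constraint. Their main result is the linearization of this estimator in their Section 4. Its proof is a sketch, in which the convergence of the Lagrange multiplier is asserted and the regularity conditions are left unstated.

The complete proofs of such results that we know also work with the multiplier. Existence of the weights comes from a convex hull argument. The multiplier is recentered at its nonzero limit, as in Han and Wang (2013), and its order is found by the method of Owen (1990). Its defining equation is then expanded and solved, and the solution is substituted into an expansion of the estimator. Peng and Schick (2013) give deterministic bounds for the multiplier. Related linearizations appear in Chan and Yam (2014), Kwon, Kim and Qiu (2025), Leedy and Kim (2026), and Lou et al. (2026).

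In this paper, we replace this whole sequence by two scalar equations and the Cauchy–Schwarz inequality. What remains is the usual mean value expansion in the PS parameter. The underlying idea is borrowed from optimization. The regression weights are one Newton step for a logarithmic barrier, and the error of such a step is quadratically small (Nesterov and Nemirovskii, 1994). Owen (2013) applied that theory to the computation of EL. We prove the bound we need directly, and its last line uses the device that Owen (1990) applies to the multiplier.

Section 2 gives the comparison of the two sets of weights, and Section 3 gives the PS model and the assumptions. The main result is stated and derived in Section 4, with two short supporting proofs in Appendices A and B. Section 5, which the proof does not use, shows that the intercept and the assumed convergence rate are both needed. Section 6 concludes.

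## 2. Basic setup

For units $i=1,\dots,N$, the auxiliary vector $x_i$ is always observed, while $y_i$ is observed only if $\delta_i=1$. Put $S=\{i:\delta_i=1\}$, $n=|S|$ and $\tilde x_i=(1,x_i')'$. Nothing in this section is random.

Suppose that we are given propensity scores $\hat\pi_i>0$ for $i\in S$ and a target $\hat W$ for their mean. Write
$$
\hat z_i=\begin{pmatrix}\hat\pi_i\\ \tilde x_i\end{pmatrix},\qquad
T=\begin{pmatrix}\hat W\\ N^{-1}\sum_{i=1}^N\tilde x_i\end{pmatrix}.
$$
The EL weights $\hat p_i$ maximize $\sum_{i\in S}\log p_i$ over positive weights satisfying
$$
\sum_{i\in S}p_i\hat z_i=T. \tag{1}
$$
The components of (1) are the bias calibration constraint, the normalization $\sum_{i\in S}p_i=1$, and the benchmarking constraint. The EL estimator is $\hat\theta_{\rm EL}=\sum_{i\in S}\hat p_iy_i$.

Constraint (1) also has an explicit solution. Define
$$
d_i=\frac1{N\hat\pi_i},\qquad \Delta=T-\sum_{i\in S}d_i\hat z_i,\qquad
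\hat M=\frac1N\sum_{i\in S}\hat\pi_i^{-2}\hat z_i\hat z_i'.
$$
When $\hat M$ is nonsingular, the regression weights are
$$
q_i=d_i(1+u_i),\qquad u_i=\Delta'\hat M^{-1}\hat z_i/\hat\pi_i. \tag{2}
$$
They satisfy (1) because $\sum_{i\in S}d_iu_i\hat z_i=\Delta$. The corresponding estimator is
$$
\hat\theta_{\rm REG}=\sum_{i\in S}q_iy_i=\sum_{i\in S}d_iy_i+\Delta'\hat\beta,\qquad
\hat\beta=\begin{pmatrix}\hat\beta_1\\ \hat\beta_2\end{pmatrix}
=\hat M^{-1}\frac1N\sum_{i\in S}\hat\pi_i^{-2}\hat z_iy_i, \tag{3}
$$
where $\hat\beta_1$ is the coefficient of $\hat\pi_i$ and $\hat\beta_2$ is that of $\tilde x_i$.

We need only one fact about the EL optimization. *If $\epsilon=(\sum_{i\in S}u_i^4)^{1/2}<1$, then the EL weights exist, are unique, and satisfy*
$$
\Big\{\sum_{i\in S}\Big(\frac{\hat p_i}{q_i}-1\Big)^2\Big\}^{1/2}\le\frac{\epsilon}{1-\epsilon}. \tag{4}
$$
Appendix A contains the proof.

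## 3. Propensity score estimation

Now let $(x_i,y_i,\delta_i)$ be independent copies of $(X,Y,\delta)$, with
$$
P(\delta=1\mid X,Y)=\pi(X,Y;\phi_0),\qquad W=P(\delta=1).
$$
Write $\pi_i(\phi)=\pi(x_i,y_i;\phi)$. For a function $b$ of the same dimension as $\phi$, the estimator $\hat\phi$ solves
$$
\hat U_b(\phi)=\frac1N\sum_{i=1}^N\Big\{\frac{\delta_i}{\pi_i(\phi)}-1\Big\}b(x_i;\phi)=0. \tag{5}
$$
Let $\hat f_1$ estimate the density $f_1(y\mid x)$ of $Y$ given $X=x$ and $\delta=1$. The smoothed score and its average are
$$
\hat\pi(x;\phi)=\Big\{\int\frac{\hat f_1(y\mid x)}{\pi(x,y;\phi)}\,dy\Big\}^{-1},\qquad
\hat W(\phi)=\frac1N\sum_{i=1}^N\hat\pi(x_i;\phi), \tag{6}
$$
with the integral read as a sum for discrete $Y$. The estimator of Kim and Morikawa is $\hat\theta_{\rm EL}$ with $\hat\pi_i=\pi_i(\hat\phi)$ and $\hat W=\hat W(\hat\phi)$.

An omitted parameter is understood to be $\phi_0$, as in $\pi_i=\pi_i(\phi_0)$ and $b_i=b(x_i;\phi_0)$. Put $Z=(\pi,\tilde X')'$ and
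$$
h_0=\frac{\partial\log\pi}{\partial\phi}=(1-\pi)\frac{\partial\,{\rm logit}\,\pi}{\partial\phi},
$$
$$
v(\phi)=\frac{\delta\,(\tilde X',Y)'}{\pi(X,Y;\phi)},\qquad
s(\phi)=\Big\{\frac{\delta}{\pi(X,Y;\phi)}-1\Big\}b(X;\phi).
$$
We make the regularity conditions explicit as follows.

**(C1)** On a closed ball $B$ centered at $\phi_0$, the functions $\pi\in(0,1)$ and $b$ are continuously differentiable in $\phi$.

**(C2)** The variables $G=\sup_B\|v(\phi)\|$ and $\|s(\phi_0)\|$ have finite second moments, and $\sup_B(\|\partial v/\partial\phi'\|+\|\partial s/\partial\phi'\|)$ has finite mean.

**(C3)** The matrices $A=E(bh_0')$ and $M=E(\pi^{-1}ZZ')$ are nonsingular. With probability tending to one, $\hat\phi$ solves (5). Either this solution is unique, or $\hat\phi$ is chosen to be consistent.

**(C4)** The function $\hat W(\phi)$ is continuously differentiable on $B$. Its gradient converges in probability to a constant $g$, uniformly on neighborhoods shrinking to $\phi_0$. The error $\rho=\hat W(\phi_0)-W$ satisfies one of the following:

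- (a) $\rho=O_p(N^{-1/2})$;
- (b) $\rho=o_p(N^{-1/4})$, and $E(G^4)<\infty$.

No lower bound on $\pi$ is imposed. For example, (C2) holds for a linear logistic model with jointly normal $(X,Y)$ and $b=\tilde x$.

Only (C4) concerns $\hat f_1$. If $\hat f_1=f_1$, Bayes' formula gives $\hat\pi(x;\phi_0)=P(\delta=1\mid x)$, so (a) holds. By the mean value theorem, (a) also holds for a root-$N$ consistent fit of a correct parametric model for $f_1$, provided the smoothed score has a continuous, integrably dominated gradient in the parameters. Case (b) allows slower, nonparametric fits.

Besides the central limit theorem, we use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). It states that if $a_i(\phi)$ are independent copies of a continuous random function $a$ on $B$ with $E\sup_B\|a\|<\infty$, then $Ea(\phi)$ is continuous and $\sup_B\|N^{-1}\sum_ia_i(\phi)-Ea(\phi)\|=o_p(1)$. The standard argument, recalled in Appendix B, gives
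$$
\hat\phi-\phi_0=A^{-1}\hat U_b(\phi_0)+o_p(N^{-1/2}),\qquad \hat U_b(\phi_0)=O_p(N^{-1/2}). \tag{7}
$$
Let $G_i$ be the value of $G$ for unit $i$. For $i\in S$ and $\hat\phi\in B$, we have $\|\hat z_i\|/\hat\pi_i\le2G_i$ and $|y_i|/\hat\pi_i\le G_i$. The uniform law therefore gives $\hat M\to M$ and $\hat\beta\to\beta=M^{-1}E(\pi^{-1}ZY)$ in probability.

## 4. Linearization of the empirical likelihood estimator

We can now state the main result. *Under (C1)–(C4), the EL weights exist and are unique with probability tending to one, and*
$$
\hat\theta_{\rm EL}=\frac1N\sum_{i=1}^N\Big\{\hat y_i^{(0)}+\frac{\delta_i}{\pi_i}\big(y_i-\hat y_i^{(1)}\big)\Big\}+o_p(n^{-1/2}), \tag{8}
$$
*where $\hat\beta$ is given by (3),*
$$
\begin{aligned}
\hat y_i^{(0)}&=\hat\beta_1\{\hat\pi(x_i;\phi_0)+b_i'\kappa_1\}+\tilde x_i'\hat\beta_2+b_i'\kappa_2,\\
\hat y_i^{(1)}&=\hat\beta_1(\pi_i+b_i'\kappa_1)+\tilde x_i'\hat\beta_2+b_i'\kappa_2,
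\end{aligned}
$$
*and*
$$
\kappa_1'=-g'A^{-1},\qquad \kappa_2'=E\{(Y-\tilde X'\beta_2)h_0'\}A^{-1}.
$$

The proof has two steps. Since $n/N\to W>0$, we may write all remainders in terms of $N$.

In the first step we replace the EL weights by the regression weights. Observe that $\Delta=\Delta(\hat\phi)$, where
$$
\Delta(\phi)=\begin{pmatrix}\hat W(\phi)-n/N\\ N^{-1}\sum_{i=1}^N\{1-\delta_i/\pi_i(\phi)\}\tilde x_i\end{pmatrix}.
$$
The central limit theorem gives $\|\Delta(\phi_0)\|\le|\rho|+O_p(N^{-1/2})$. The derivative of $\Delta(\phi)$ is $O_p(1)$ between $\phi_0$ and $\hat\phi$, so by (7) the same bound holds for $\Delta$. From (2),
$$
\epsilon^2\le16\,\|\hat M^{-1}\Delta\|^4\sum_{i=1}^NG_i^4.
$$
For every $c>0$, we have $P(\max_iG_i^2>cN)\le c^{-1}E\{G^2I(G^2>cN)\}\to0$. Hence $\sum_iG_i^4\le(\max_iG_i^2)\sum_iG_i^2=o_p(N^2)$. The bound on $\epsilon^2$ is thus $O_p(N^{-2})\,o_p(N^2)$ in case (a). In case (b) it is $o_p(N^{-1})\,O_p(N)$.

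In both cases $\epsilon=o_p(1)$, so (4) applies with probability tending to one. Since then $0<q_i<2d_i$, the Cauchy–Schwarz inequality yields
$$
|\hat\theta_{\rm EL}-\hat\theta_{\rm REG}|
=\Big|\sum_{i\in S}\Big(\frac{\hat p_i}{q_i}-1\Big)q_iy_i\Big|
\le\frac{\epsilon}{1-\epsilon}\cdot\frac2N\Big(\sum_{i=1}^NG_i^2\Big)^{1/2}=o_p(N^{-1/2}). \tag{9}
$$

In the second step we replace $\hat\phi$ by $\phi_0$, essentially as Kim and Morikawa do. By (3), $\hat\theta_{\rm REG}=R(\hat\phi)$, where
$$
R(\phi)=\frac1N\sum_{i=1}^N\frac{\delta_iy_i}{\pi_i(\phi)}+\Delta(\phi)'\hat\beta
$$
and $\hat\beta$ is held fixed. Note that $\partial\pi^{-1}/\partial\phi=-h_0/\pi$. By (C4) and the uniform law, $\partial R/\partial\phi'$ converges in probability, uniformly between $\phi_0$ and $\hat\phi$, to
$$
\beta_1g'-E\{(Y-\tilde X'\beta_2)h_0'\}=-(\beta_1\kappa_1+\kappa_2)'A.
$$
The mean value theorem, (7) and $\hat\beta_1\to\beta_1$ now give
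$$
\hat\theta_{\rm REG}=R(\phi_0)-(\hat\beta_1\kappa_1+\kappa_2)'\hat U_b(\phi_0)+o_p(N^{-1/2}). \tag{10}
$$
The first two terms on the right add up to exactly the average in (8). Together with (9), this proves (8). $\square$

The two preliminary expansions of Kim and Morikawa follow from the same steps. With $\hat\pi_i=\pi_i$ and $\hat W=N^{-1}\sum_i\pi_i$, the first step gives their result for known propensity scores, with the intercept restored. With $\hat\beta$ and $\beta$ replaced by zero, the second step gives their linearization of the PS estimator $\sum_{i\in S}d_iy_i$.

## 5. Two illustrative examples

The first example concerns the intercept. The formula printed by Kim and Morikawa is (8) with $x_i$ in place of $\tilde x_i$. Its coefficients come from regressing $y_i$ through the origin on $(\hat\pi_i-\hat W,\;x_i-\bar X_N)$ with weights $\hat\pi_i^{-2}$, where $\bar X_N=N^{-1}\sum_ix_i$. We read the $\hat\pi_i$ in their final $\hat y_i^{(1)}$ as $\pi_i$, which is what their derivation has. Let $\check\theta$ denote the resulting average.

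Assume (C1)–(C4) with case (a), and let $b$ have a component equal to one, as in their simulation. With $\mu=E(Y)$, Appendix C shows that
$$
\hat\theta_{\rm EL}-\check\theta=\frac{\mu}{W}\cdot\frac1N\sum_{i=1}^N\xi_i+o_p(N^{-1/2}),\qquad
\xi_i=\hat\pi(x_i;\phi_0)-\delta_i+\Big(1-\frac{\delta_i}{\pi_i}\Big)b_i'\kappa_1. \tag{11}
$$
Under these conditions the printed formula therefore holds when $\mu=0$. Both outcome models in their simulation have mean zero.

It fails in general. If $\hat f_1=f_1$, the $\xi_i$ are independent and identically distributed with mean zero, and conditioning on $(X,Y)$ gives
$$
{\rm Var}(\xi_i)\ge E\{(\pi^{-1}-1)(\pi+b'\kappa_1)^2\}.
$$
Since $b$ depends on $X$ alone, this is positive for every nonignorable mechanism. The difference in (11) is then not $o_p(N^{-1/2})$ unless $\mu=0$.

For a concrete case, let $X$ and $Y$ be dependent variables with values in $\{0,1\}$ and four positive cell probabilities. Take $b=(1,x)'$ and $\hat f_1=f_1$, and let ${\rm logit}\,\pi$ be linear in $y$ with unknown intercept and unknown nonzero slope. Then $\det A$ is a positive multiple of ${\rm Cov}(X,Y)$, and $1,X,\pi$ are linearly independent. For a consistent root of (5), all the conditions hold, while $\mu>0$.

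The second example shows that consistency of $\hat f_1$ alone is not enough. Suppose there is no auxiliary variable, $Y$ has support $\{1,2,3\}$, $\pi(y;\phi)=(1+e^{-\phi}y)^{-1}$, and $b=1$. For any consistent $\hat f_1$, all the conditions hold except possibly the rate for $\rho$. Appendix D shows that, if the EL weights exist with probability tending to one,
$$
\rho^2=O_p\big(|\hat\theta_{\rm EL}-\hat\theta_{\rm REG}|\big)+O_p(N^{-1}). \tag{12}
$$
The proof of (10) did not use the rate for $\rho$. Hence (8) forces $\rho=o_p(N^{-1/4})$ in this example, and the rate in (C4)(b) cannot be weakened.

## 6. Concluding remarks

The linearization of the two-step EL estimator follows from inequality (4) and a mean value expansion in $\phi$. The proof also shows what the bias calibration constraint does: it makes $1/d_i$ one of the calibration variables, which is the reason for equation (A.2) below.

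Inequality (4) is deterministic, so it remains available under dependent sampling and for semiparametric propensity scores. We have not studied variance estimation. The average in (8) still contains $\hat f_1$, and a variance estimator should take its variability into account.

## Appendix

### A. Proof of (4)

All sums are over $S$. Since $\epsilon<1$, every $|u_i|<1$, so $q$ is a positive solution of (1). The nonnegative solutions of (1) form a compact convex set, on which $\prod p_i$ therefore attains a positive maximum. The maximizer $\hat p$ is unique because $\sum\log p_i$ is strictly concave.

Put $t_i=\hat p_i/q_i-1>-1$. The line through $\hat p$ and $q$ satisfies (1), so the derivative of $\sum\log p_i$ along it vanishes at $\hat p$:
$$
0=\sum\frac{\hat p_i-q_i}{\hat p_i}=\sum\frac{t_i}{1+t_i}. \tag{A.1}
$$
Next, $(1-u_i)/d_i=N(\hat\pi_i-\Delta'\hat M^{-1}\hat z_i)$ is a linear function of $\hat z_i$. As $\hat p$ and $q$ both satisfy (1),
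$$
0=\sum(\hat p_i-q_i)\frac{1-u_i}{d_i}=\sum t_i(1-u_i^2). \tag{A.2}
$$
Subtracting (A.1) from (A.2) gives the equality in
$$
\frac{\|t\|^2}{1+\|t\|}\le\sum\frac{t_i^2}{1+t_i}=\sum t_iu_i^2\le\epsilon\|t\|,
$$
where $\|t\|$ is the Euclidean norm. The first inequality uses $0<1+t_i\le1+\|t\|$, and the second is Cauchy–Schwarz. Thus $\|t\|\le\epsilon(1+\|t\|)$, which is (4). $\square$

### B. Proof of (7)

Conditioning on $(X,Y)$ gives $Es(\phi_0)=0$ and $E\{\partial s(\phi_0)/\partial\phi'\}=-A$. In particular, $\hat U_b(\phi_0)=O_p(N^{-1/2})$.

Fix a sufficiently small ball of radius $r$ about $\phi_0$. By the uniform law, with probability tending to one, the map $\phi\mapsto\phi+A^{-1}\hat U_b(\phi)$ has derivative of norm at most $1/2$ on this ball and moves the center by at most $r/2$. It then has a fixed point in the ball, which is a root of (5). So $\hat\phi$ is consistent under either alternative in (C3).

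The mean value theorem, applied to each component of (5), gives
$$
0=\hat U_b(\phi_0)-\{A+o_p(1)\}(\hat\phi-\phi_0),
$$
and (7) follows. $\square$

### C. Proof of (11)

Regard the average in (8) as a function of the regression coefficients, including those inside $\kappa_2$. It is affine, and under (C4)(a) its slopes are $O_p(N^{-1/2})$. We may therefore replace the coefficients by their limits.

The slope in $\beta_1$ is $N^{-1}\sum_i\xi_i$. The slope in the intercept is
$$
\frac1N\sum_{i=1}^N\Big(1-\frac{\delta_i}{\pi_i}\Big)\{1-E(h_0')A^{-1}b_i\}=0,
$$
because $E(h_0')$ is the row of $A$ belonging to the constant component of $b$.

It remains to find the limit of the printed coefficients. Let $\beta_x$ be the part of $\beta_2$ that multiplies $X$, and put $e=Y-Z'\beta$. Then $E(\pi^{-1}Ze)=0$, whose first component is $E(e)=0$. Hence
$$
Y=(\beta_1-\mu/W)(\pi-W)+\beta_x'(X-EX)+(\mu\pi/W+e).
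$$
The last term is orthogonal to $\pi-W$ and to $X-EX$ under the weight $\pi^{-1}$. By the uniform law, the printed coefficients thus converge to $(\beta_1-\mu/W,\ \beta_x)$. This proves (11). $\square$

### D. Proof of (12)

Let $e_i=y_i-\hat z_i'\hat\beta$. The normal equations for $\hat\beta$ give
$$
\sum_{i\in S}d_ie_i=\sum_{i\in S}d_ie_iy_i=\sum_{i\in S}q_ie_i=0.
$$
The totals of $d_ie_i$ over the classes $y_i=1,2,3$ are therefore $c_N,-2c_N,c_N$ for some $c_N$. The limit of $c_N$ is nonzero, since $y$ is not an affine function of $\pi$ on the three support points.

At the maximum, the gradient $(1/\hat p_i)_{i\in S}$ is orthogonal to all directions that preserve (1), so $1/\hat p_i$ is linear in $\hat z_i$. It follows that $\hat p_i/d_i=r(y_i)$, where $1/r$ is affine. Thus $r(2)$ is the harmonic mean of $r(1)$ and $r(3)$, and
$$
\hat\theta_{\rm EL}-\hat\theta_{\rm REG}=\sum_{i\in S}\hat p_ie_i
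=c_N\{r(1)-2r(2)+r(3)\}=c_N\frac{\{r(1)-r(3)\}^2}{r(1)+r(3)}.
$$
Each $r(j)$ is at most $N$ divided by the sample count of class $j$, so it is $O_p(1)$.

By (5), $\sum_{i\in S}d_i=1=\sum_{i\in S}\hat p_i$. Hence $1$, like $r(2)$, lies between $r(1)$ and $r(3)$, and
$$
|\hat W-n/N|=\frac1N\Big|\sum_{i\in S}\{r(y_i)-1\}\Big|\le|r(1)-r(3)|.
$$
Since $\hat W-n/N=\rho+O_p(N^{-1/2})$, we obtain (12). $\square$
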